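# Exponentially many feedback Nash equilibria in scalar games with a long, dominant state delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N\ge2$ players with ordinary quadratic indices act on the scalar plant $\dot x=a_0x(t)+a_1x(t-h)+\sum b_iu_i$. Without delay and cross weights, there are at most $2^N-1$ stabilizing linear feedback Nash equilibria. Assume that the state weights are positive, that the cross weights are zero or small, and that $|a_1|>|a_0|+\theta$, where $\theta$ is an explicit function of the weights. Then the game has at least $(2^N-1)^{\omega_*h/2\pi-o(h)}$ such equilibria as $h\to\infty$, where $\omega_*^2=(|a_1|-\theta)^2-a_0^2$. The equilibria differ in how the work of stabilization is divided among the players. On the frequency band $(0,\omega_*)$, the possible limits of this division are determined exactly. For two players who pay only for their own control, exponentially many equilibria are given in closed form.

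**Keywords:** Delay systems · Nash equilibrium · Linear-quadratic games · Multiplicity · Topological degree

## 1 Introduction

In a linear-quadratic game with a state delay, a feedback strategy acts on a whole segment of the trajectory. The algebraic Riccati equations become coupled partial differential equations, of the kind introduced for one controller in [2, 3]. Rodríguez-Castro, Jiménez-Lizárraga, Ortega-Martínez and Santos-Sánchez [1] derive them for two players and apply them to a scalar thermal plant with two heaters. They obtain explicit strategies by adding special cross terms to the indices, following [4]. Their appendix leaves the game with ordinary quadratic indices unsolved, and with it the question of what the delay does to the set of equilibria.

Without delay and cross weights, Engwerda proved that a scalar game has at most $2^N-1$ equilibria [5, 6]. The same bound holds in discrete time [7, 8]. Larger families are known to come from dropping subgame perfection [9], from nonlinear strategies [10], and from rotational symmetry of a vector state [11]. Closed-loop equilibria with delay have been constructed in particular finite-horizon models [12]. I am not aware of a published result in which the number of equilibria grows with the delay.

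This paper shows that one delayed term can produce exponentially many equilibria, all of them linear, stationary, stabilizing and optimal from every initial function. The contributions are the following. The first two assume positive state weights, zero or small cross weights, and $|a_1|>|a_0|+\theta$ (Assumption A). The players need not be identical.

1. Each equilibrium carries a list of integer invariants. For long delays, these invariants realize every word of about $\omega_*h/2\pi$ letters, where a letter is a nonempty set of players (Theorem 3).
2. Switching off player $i$ may create unstable modes. As $h\to\infty$, the possible normalized densities of their frequencies on $(0,\omega_*)$ are exactly the measurable functions with $0\le p_i\le1$ and $\sum_ip_i\ge1$ (Theorem 4).
3. Take two players with zero state and cross weights, and a plant with $m$ unstable roots and no imaginary ones. Then $2^{\lceil m/2\rceil}$ equilibria are given by a formula. The players split a set of frequency bands, and each pays in proportion to the bandwidth taken (Theorem 5).

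**Notation.** Players are indexed by $i,j$, and $\mathrm i$ is the imaginary unit. The closed right half-plane is $\mathbb H$, and "the axis" is its boundary. A zero is *unstable* if its real part is positive. Zeros are counted with multiplicity. We write $f^*(s)=f(-s)$, which equals $\bar f$ on the axis when $f$ is real. The Hilbert space $X\cong\mathbb R\times L^2(0,h)$ consists of the functions
$$k(s)=\kappa+\int_0^hg(t)e^{-st}dt$$
with $\kappa$ and $g$ real.

## 2 Preliminaries

### 2.1 Stability for time-delay systems

A *plant* is a function $\Delta(s)=s-\int_{[0,h]}e^{-st}d\eta(t)$, where $\eta$ is a finite real measure. Plants are topologized by the total variation norm $\|\eta\|$. Since $\Delta=s+O(1)$ on $\mathbb H$, a plant has finitely many zeros there. The equation $\dot x(t)=\int x(t-t')\,d\eta(t')$ is exponentially stable exactly when there are none [15].

The following fact is used several times.

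**(PW)** If $R$ is real, rational and strictly proper, and $\Delta R$ is entire, then $\Delta R\in X$.

Indeed, $\Delta R-\lim_{s\to\infty}sR(s)$ is entire, square integrable on the axis, and $O(1+|e^{-sh}|)$. So the Paley–Wiener theorem applies.

### 2.2 Topological degree

**Theorem 1** (Leray–Schauder; see [16]). *Let $Y$ be a Banach space and $U\subset[0,1]\times Y$ relatively open. Let $E(\tau,k)-k$ be completely continuous, and suppose that the zeros of $E$ in $U$ form a compact set. If $\mathcal Z$ is open and closed in this set, then the index of its slice at $\tau$ does not depend on $\tau$.*

The index of a slice is the degree of $E(\tau,\cdot)$ on a small neighbourhood of it. It is additive, vanishes for an empty slice, and is stable under small completely continuous perturbations. A zero with invertible derivative has index $\pm1$.

### 2.3 Delay-free Nash equilibrium

**Theorem 2** [5, 6]. *The game $\dot x=ax+\sum u_i$, $J_i=\int_0^\infty(\sigma_ix^2+u_i^2)\,dt$, with all $\sigma_i>0$, has between $1$ and $2^N-1$ stabilizing linear feedback Nash equilibria. It has exactly one if $a<0$.*

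## 3 Problem statement

Let $N\ge2$ and consider
$$\dot x(t)=a_0x(t)+a_1x(t-h)+\sum_ib_iu_i(t),\qquad J_i=\int_0^\infty\Big(q_ix^2+\sum_jr_{ij}u_j^2\Big)dt,$$
with $b_i\neq0$, $r_{ii}>0$, $q_i\ge0$ and $r_{ij}\ge0$. The initial function $\varphi$ is piecewise continuous on $[-h,0]$.

Rename $b_iu_i$ as $u_i$ and multiply $J_i$ by $b_i^2/r_{ii}$. Then all $b_i=1$ and
$$J_i=\int_0^\infty\Big(\sigma_ix^2+u_i^2+\sum_{j\ne i}\rho_{ij}u_j^2\Big)dt,\qquad \sigma_i=\frac{q_ib_i^2}{r_{ii}},\quad \rho_{ij}=\frac{r_{ij}b_i^2}{r_{ii}b_j^2}.$$
Put $\rho_{ii}=0$ and $\bar\sigma=\max_i\sigma_i$.

As in [1], strategies have the form
$$u_i(t)=-\kappa_ix(t)-\int_0^hg_i(t')x(t-t')\,dt'.$$
Each is identified with an element $k_i\in X$. Define
$$\Delta=s-a_0-a_1e^{-sh},\qquad \chi=\Delta+\sum_jk_j,\qquad d_i=\chi-k_i .$$
Thus $\chi$ is the characteristic function of the closed loop, and $d_i$ is that of the loop with player $i$ switched off.

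**Definition 1.** A profile $k\in X^N$ is an *equilibrium* if:

- (i) it is stabilizing, that is, $\chi$ has no zero in $\mathbb H$;
- (ii) for every $i$ and every $\varphi$, when the others keep their strategies, no control $u_i\in L^2$ with $x\in L^2$ gives a smaller $J_i$.

If $\sigma_i>0$, the controls left out in (ii) have infinite cost.

**Problem.** Keep all coefficients and weights fixed and let $h$ grow. How many equilibria are there, and how do they differ?

**Assumption A.** The cross weights satisfy $\sum_j\rho_{ij}\le1/6$ for all $i$, and $|a_1|>|a_0|+\theta$, where
$$\theta=\begin{cases}(N-1)\sqrt{\bar\sigma}+\sum_j\sqrt{\bar\sigma-\sigma_j}&\text{if all }\rho_{ij}=0,\\[2pt] 3(2N-1)\sqrt{\bar\sigma}&\text{otherwise.}\end{cases}$$

Under this assumption put $\omega_*=\sqrt{(|a_1|-\theta)^2-a_0^2}$. Then, for every $h$,
$$|\Delta(\mathrm i\omega)|\ge|a_1|-|\mathrm i\omega-a_0|>\theta\qquad\text{for }|\omega|<\omega_*.$$

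## 4 Main theoretical results

The argument has three steps.

1. The equilibrium conditions are written as identities on the axis, and their solutions are bounded.
2. Integers are attached to each equilibrium, and are shown to survive deformations of the game.
3. The game is deformed into one whose equilibria can be listed.

The deformations pass through general plants, so Propositions 1–3 are stated for any plant, any $\sigma_i\geq0$ and any $\rho_{ij}\in[0,1]$. Two lemmas on analytic functions are proved in the Appendix. Write
$$T_i=\frac{k_i}\chi,\qquad D_i=\frac{d_i}\chi=1-T_i,\qquad S=\frac\Delta\chi=\sum_iD_i-(N-1). \tag{1}$$

The first proposition is the delay version of Kalman's return-difference identity [13], which was given for delay-free games in [14].

**Proposition 1.** *A stabilizing profile is an equilibrium if and only if, on the axis,*
$$|\chi|^2=|d_i|^2+\sum_j\rho_{ij}|k_j|^2+\sigma_i,\qquad i=1,\dots,N. \tag{2}$$

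*Proof.* Equation (2) says that the entire function
$$E_i=\chi^*k_i+k_i^*d_i-\sum_j\rho_{ij}k_j^*k_j-\sigma_i$$
vanishes. Let $x$ be the closed-loop trajectory, extended by $\varphi$ on $[-h,0]$ and by zero before.

A deviation of player $i$ changes $x$ by some $\xi\in H_0^1(0,\infty)$, and every such $\xi$ occurs. It changes $u_i$ by $d_i*\xi$, and $u_j$ by $-k_j*\xi$ for $j\ne i$. The cost is a convex quadratic function of $\xi$. Hence $k_i$ is optimal exactly when, for all $\xi$,
$$C=\int_{\mathbb R}\Big[\sigma_ix\xi-(k_i*x)(d_i*\xi)+\sum_j\rho_{ij}(k_j*x)(k_j*\xi)\Big]dt=0 .$$

By Parseval's identity, $2\pi C=\int\overline{\hat x}\,(\bar\chi k_i-E_i)\,\hat\xi\,d\omega$. The term with $\bar\chi k_i$ is zero, because $\chi*x=0$ on $(0,\infty)$ and $k_i*\xi\in H^1_0(0,\infty)$. So $E_i=0$ is sufficient.

For necessity take the *unit initial function*, given by $\varphi(0)=1$ and $\varphi=0$ elsewhere. Then $\hat x=1/\chi$, and $\chi\hat\xi$ ranges over the transforms of $L^2(0,\infty)$. The inverse transform of $E_i/|\chi|^2\in L^2$ therefore vanishes for $t>0$. It is even, so $E_i=0$. ∎

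The next estimate, in the spirit of Bode's integral formula, bounds $\kappa=\sum_i\kappa_i$ independently of $h$.

**Proposition 2.** *Every equilibrium has the following properties.*

- *(a) On $\mathbb H$, $|D_i|\le1$, $|S|\le2N-1$ and $|T_i(s)|\operatorname{Re}s\le\kappa_i$. For the unit initial function, $J_i=\kappa_i$.*
- *(b) $\kappa\le K:=2\|\eta\|+2N^2\sqrt{\bar\sigma}+1$. If $\bar\sigma=0$ and $\Delta$ has no imaginary zero, then $\kappa\le2\sum\operatorname{Re}z$, summed over the unstable zeros of $\Delta$.*
- *(c) $\sum_i|g_i(t)|\le\kappa\|\eta\|e^{N\kappa(h-t)}$ almost everywhere.*

*Proof.* (a) By (2), $|D_i|\le1$ on the axis, and $D_i\to1$ at infinity in $\mathbb H$. The maximum principle and (1) give the first two bounds.

The function $T_i$ is the Laplace transform of a continuous integrable function $e_i$ on $[0,\infty)$ with $e_i(0)=\kappa_i$. The function $e_i(|t|)$ has Fourier transform $2\operatorname{Re}T_i\ge0$, so it is positive definite. Hence $|e_i|\le\kappa_i$, which gives the third bound. Finally, (2) and Parseval's identity give $J_i=\frac1\pi\int\operatorname{Re}T_i\,d\omega=\kappa_i$.

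(b) Let $M$ be the matrix with $M_{ii}=D_i$ and $M_{ij}=-\rho_{ij}T_j$ for $j\ne i$. Let $T$ be the column $(T_i)$ and $\mathbf 1$ the column of ones. Put
$$G=\det(M+T\mathbf 1^\top).$$
This matrix has unit diagonal, so $G=1+O(|T|^2)$.

At points of the axis where $\Delta\ne0$, put $v_i=\sigma_i/(\chi\bar\Delta)$. Then (2) reads $M\bar T+T=v\bar S$. Since $\bar S=1-\mathbf 1^\top\bar T$, it follows that
$$(M+v\mathbf 1^\top)(\mathrm{Id}-\bar T\mathbf 1^\top)=M+T\mathbf 1^\top .$$
Taking determinants,
$$G=\bar S\det(M+v\mathbf 1^\top). \tag{3}$$

By (2) and $\rho_{ij}\le1$, the rows of $M$ have Euclidean norm at most $1$. By Hadamard's inequality all minors of $M$ have modulus at most $1$. Thus (3) gives $|G\chi|\le|\Delta|+N^2\bar\sigma/|\chi|$. Using $|\chi|^2\ge\bar\sigma$ and $|S|\le2N-1$, we obtain on the whole axis
$$|G\chi|^2\le|\Delta|^2+3N^4\bar\sigma .$$

On $\mathbb H$ we have $\operatorname{Re}\Delta\ge-\|\eta\|$. So $\Delta+K$ has no zero there, and $|\Delta+K|^2\ge|\Delta|^2+K(K-2\|\eta\|)$. By the maximum principle, $|G\chi|\le|\Delta+K|$ on $\mathbb H$. As $s\to+\infty$, $G\chi=\Delta+\kappa+o(1)$. Hence $\kappa\le K$.

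For the second claim, replace $\Delta+K$ by
$$\Delta\prod_z\frac{s+\bar z}{s-z}=\Delta+2\sum\operatorname{Re}z+o(1).$$

(c) Divide $E_i=0$ by $\chi^*$ and take inverse transforms. Those of $T_i^*$, $sT_i^*$ and $1/\chi^*$ vanish for $t>0$. For almost every $t\in(0,h)$ this leaves
$$g_i(t)=\int_{[t,h]}e_i(t'-t)\,d\eta(t')-\sum_{j\ne i}\int_t^h(e_i-\rho_{ij}e_j)(t'-t)\,g_j(t')\,dt' .$$
Take absolute values, sum over $i$, use $|e_i|\le\kappa_i$, and apply Gronwall's inequality. ∎

Call the data $(\Delta,\sigma,\rho)$ *regular* if $\bar\sigma>0$ or $\Delta$ has no imaginary zero.

**Proposition 3.** *Along a continuous path of regular data, the map $E=(E_i)$ on the open set of stabilizing profiles satisfies the hypotheses of Theorem 1.*

*Proof.* Identify the function $c+s\big(\hat f(-s)-\hat f(s)\big)$ with $(c,f)\in\mathbb R\times L^2(0,h)\cong X$. We have
$$E_i=s(k_i^*-k_i)+\hat\mu_i,$$
where $\mu_i$ is an even measure on $[-h,h]$ that depends polynomially on $k$ and the data. So $E_i$ corresponds to the pair
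$$\big(\mu_i(\mathbb R),\ g_i+\mu_i((\cdot,h])\big).$$
Bounded sets of functions of bounded variation are precompact in $L^2(0,h)$. Hence $E-k$ is completely continuous.

By Proposition 2 the equilibria along the path form a bounded set, which is therefore precompact. A limit point satisfies (2). On the axis this gives $|\chi|^2\ge\bar\sigma$ and $|\Delta|\le(2N-1)|\chi|$, so $\chi\ne0$ there by regularity. By Hurwitz's theorem $\chi$ has no unstable zero. The limit point is thus an equilibrium. ∎

For the second step, suppose that $S$ and the $D_i$ do not vanish on an interval of the axis containing $0$. Define continuous phases by
$$S(\mathrm i\omega)=|S|e^{-\mathrm i\alpha(\omega)},\qquad D_i(\mathrm i\omega)=|D_i|e^{-\mathrm i\beta_i(\omega)},\qquad \alpha(0),\beta_i(0)\in\{0,-\pi\}.$$

**Proposition 4.** *Let Assumption A hold and let $0<\Omega<\Omega'<\omega_*$. Fix $\delta>0$ such that $|a_1|-|\mathrm i\Omega'-a|>\theta$ whenever $|a-a_0|\le\delta$. Consider all equilibria for the data*
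$$(s-a-a_1e^{-sh},\ \tau\sigma,\ \tau\rho),\qquad|a-a_0|\le\delta,\quad 0\le\tau\le1 .$$

- *(a) For $|\omega|\le\Omega'$, the functions $S$, $D_i$ and $G$ do not vanish, and $\Gamma=GS/\prod_iD_i$ has a continuous argument bounded by $N\pi/2$.*
- *(b) For fixed $\psi\in C_c^\infty(-\Omega',\Omega')$, as $h\to\infty$,*
$$\int\psi\,d\arg\chi=O(1),\qquad\int\psi\,d\alpha=h\int\psi\,d\omega+O(1),\qquad \sup_{0\le\omega\le\Omega}|\alpha(\omega)-h\omega|=o(h),$$
*uniformly over these equilibria.*

*Proof.* (a) On this interval $|\Delta|>\theta$, so $S\neq0$. Scaling the weights by $\tau$ does not increase either expression for $\theta$, so we drop $\tau$ from the notation.

Suppose first that there are no cross weights, and number the players so that $\sigma_1=\bar\sigma$. If $d_i=0$, then (2) forces $|\chi|^2=\sigma_1$ and $|d_j|^2=\sigma_1-\sigma_j$ for all $j$. Then $|\Delta|=|\sum d_j-(N-1)\chi|\le\theta$, which is false. So all $D_i\ne0$.

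Since $M$ is now diagonal, $\Gamma=\Delta\big(\sum_j1/d_j-(N-1)/\chi\big)$. By (2),
$$|d_1|^2\Big(\sum_j\frac1{d_j}-\frac{N-1}\chi\Big)=\bar\Delta-\sum_j\frac{\sigma_1-\sigma_j}{d_j}+\frac{(N-1)\sigma_1}\chi .$$
We have $|d_j|^2\ge\sigma_1-\sigma_j$ and $|\chi|^2\ge\sigma_1$. So the terms after $\bar\Delta$ have total modulus at most $\theta$, and $\operatorname{Re}\Gamma>0$.

With cross weights, the choice of $\theta$ gives $\sigma_i/|\chi|^2\le1/9$ and $N|v_i|\le2/27$. Since $|T_j|\le2$, equation (2) gives $|D_i|^2\ge1-\frac23-\frac19=\frac29$. Each row of $M+v\mathbf 1^\top-\operatorname{diag}(D_i)$ has absolute sum at most $\frac13+\frac2{27}<\frac{\sqrt2}3$. By (3), $\Gamma=|S|^2\det(\mathrm{Id}+V)$, where $V$ has spectral radius below $1$. The sum of the principal arguments of the eigenvalues of $\mathrm{Id}+V$ is the required argument.

(b) The functions $S$ and $\Delta/(s+1)$ have the same unstable zeros and are uniformly bounded on $\mathbb H$. By Proposition 2, both have modulus at least $1/2$ at a large real point that does not depend on $h$. Apply Lemma A1 to each and subtract. This gives the first estimate.

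Since $|a_1|>|\mathrm i\omega-a|$, we have $\arg\Delta(\mathrm i\omega)=-h\omega+O(1)$. The second estimate follows.

By Lemma A2, the measure $d\omega+h^{-1}d\arg\chi$ is positive. By the first estimate, it tends to $d\omega$ against every test function. For positive measures with this limit, the distribution functions converge uniformly on $[0,\Omega]$. So $\arg\chi=o(h)$ there, which gives the third estimate. ∎

The invariants rest on a simple consequence of (1) and $|D_j|\le1$:
$$S>0\quad\Longrightarrow\quad\operatorname{Re}D_i\ge S>0\ \text{ for every }i. \tag{4}$$
Thus, whenever $\alpha(\omega)\in2\pi\mathbb Z$, there is a unique integer $l_i(\omega)$ with $|\beta_i(\omega)-2\pi l_i(\omega)|<\pi/2$.

**Definition 2.** Let $0<\Omega\le\infty$. Suppose that $S$ and the $D_i$ do not vanish for $\omega\in[0,\Omega]$, and that $\alpha(\Omega)>2\pi n$. For $1\le\nu\le n$ put
$$L_{i\nu}=\sum_{\omega\in[0,\Omega]:\ \alpha(\omega)=2\pi\nu}\epsilon(\omega)\,l_i(\omega).$$
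Here $\epsilon(\omega)$ is $1$, $-1$ or $0$ according as $\alpha$ crosses the level upward, crosses it downward, or only touches it. The sum is finite by analyticity.

A *word* is a sequence $w=(w_1,\dots,w_n)$ of nonempty sets of players. The equilibrium *has code $w$ on $[0,\Omega]$* if
$$L_{i\nu}=\#\{1\le l\le\nu:\ i\in w_l\}\qquad\text{for all }i,\nu .$$

Informally, $i\in w_\nu$ means that $D_i$ turns once around the origin during the $\nu$-th turn of $S$.

The integers $L_{i\nu}$ do not change under uniformly small changes of $\alpha$ and $\beta_i$. To see this, cut $[0,\Omega]$ into finitely many closed intervals whose endpoints are off the level $2\pi\nu$. Do so in such a way that, on each interval, either $\alpha\ne2\pi\nu$ throughout or $|\beta_i-2\pi l|<\pi/2$ for a fixed $l$. An interval of the first kind contributes nothing. The contribution of one of the second kind depends only on $l$ and on the signs of $\alpha-2\pi\nu$ at its ends. All these conditions are open.

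The third step gives the main result.

**Theorem 3.** *Let all $\sigma_i>0$, let Assumption A hold, and let $0<\Omega_0<\Omega<\omega_*$. For all sufficiently large $h$, every word of length $n=\lfloor\Omega_0h/2\pi\rfloor$ is the code on $[0,\Omega]$ of some equilibrium. Consequently, the number $\mathcal N(h)\le\infty$ of equilibria satisfies*
$$\liminf_{h\to\infty}\frac{\log\mathcal N(h)}h\ \ge\ \frac{\omega_*}{2\pi}\log(2^N-1).$$

*Proof.* Fix $h$ so large that $\alpha(\Omega)>2\pi(n+1)$ for all the equilibria in Proposition 4. Fix a word $w$. We show that the set of equilibria with code $w$ has odd index, and hence is nonempty.

*Stage 1: removing the weights.* An imaginary zero of $s-a-a_1e^{-sh}$ requires $\omega=-a_1\sin\omega h$ and $a=-a_1\cos\omega h$. This happens for only finitely many $a$. Move $a_0$ by less than $\delta$ to avoid these values, and then scale $(\sigma,\rho)$ to zero.

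The data are regular along this path. By Proposition 4 the $L_{i\nu}$ are defined along it, and they are locally constant. By Proposition 3 and Theorem 1, the index of the set with code $w$ is preserved.

*Stage 2: moving the unstable zeros.* Now $\sigma=\rho=0$, and $\Delta$ has $m$ unstable zeros and no imaginary ones. By (2), each $D_i$ is a finite Blaschke product. So $\beta_i'>0$ unless $D_i\equiv1$. Some $D_i$ is nonconstant, because $S$ is. By (4), at any point where $S>0$,
$$\alpha'=\frac1S\sum_i\beta_i'\operatorname{Re}D_i>0 .$$
Each level $2\pi\nu$ is therefore met at most once, and the integers $L_{i\nu}$ on $[0,\Omega]$ and on $[0,\infty]$ agree.

By the argument principle, $\alpha(\infty)-\alpha(0)=m\pi$. Hence $\alpha(\infty)=2\pi\ell$ with $\ell=\lfloor m/2\rfloor$, and $\ell\ge n+1$.

Write $\Delta=\Delta_-P_+$, where $P_+$ is the monic polynomial of the unstable zeros. Put
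$$P(s)=s^{m-2\ell}\prod_{\nu=1}^\ell(s^2+\nu^2),\qquad\Delta_\varepsilon(s)=\Delta_-(s)P(s-\varepsilon).$$
For $\varepsilon>0$, join $P_+$ to $P(\cdot-\varepsilon)$ through real monic polynomials of degree $m$ with only unstable zeros. By (PW), multiplying by $\Delta_-$ gives a continuous path of plants from $\Delta$ to $\Delta_\varepsilon$. The data stay regular and $\alpha(\infty)=2\pi\ell$ throughout. The index of the set with code $w$ on $[0,\infty]$ is again preserved.

*Stage 3: listing the equilibria for small $\varepsilon$.* Let $\Lambda=\{1,\dots,\ell\}$ if $m$ is even, and $\Lambda=\{0,\dots,\ell\}$ if $m$ is odd. The zeros of $\Delta_0$ in $\mathbb H$ are the simple zeros $\pm\mathrm i\nu$, $\nu\in\Lambda$. Write $\Delta_\varepsilon=\Delta_0+\varepsilon\gamma_\varepsilon$. Then $\gamma_\varepsilon\in X$ is polynomial in $\varepsilon$, and $\gamma_0(\mathrm i\nu)=-\Delta_0'(\mathrm i\nu)$.

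By Proposition 2, every equilibrium has $\kappa\le2m\varepsilon$, and so $k_i=\varepsilon f_i$ with $f_i$ bounded in $X$. With $F=\gamma_\varepsilon+\sum_jf_j$, the equations become
$$\mathcal Lf_i+\varepsilon\mathcal Q_i=0,\qquad \mathcal Lf=\Delta_0^*f+f^*\Delta_0,\qquad\mathcal Q_i=F^*f_i+f_i^*F-f_i^*f_i. \tag{5}$$
Under the identification in Proposition 3, $\mathcal L$ is the identity plus a compact operator.

If $\mathcal Lf=0$, then $f/\Delta_0$ is odd. It therefore has poles only on the axis and tends to zero at infinity in every direction. So it is rational, and
$$f=\Delta_0\sum_{\nu\in\Lambda}y_\nu R_\nu,\qquad R_0=\frac1s,\qquad R_\nu=\frac{2s}{s^2+\nu^2}\ \ (\nu\ge1),\qquad y_\nu\in\mathbb R. \tag{6}$$
Conversely, these functions lie in $X$ by (PW) and belong to the kernel. So the kernel has dimension $|\Lambda|$.

The range of $\mathcal L$ is annihilated by the evaluations at $\mathrm i\nu$, $\nu\in\Lambda$. These are independent real functionals, because the functions $\sin\nu t$, $\nu\ge1$, are independent on $(0,h)$. By the Fredholm alternative, the range is their common kernel.

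Let $\Pi$ be a bounded projection onto the range. For $\varepsilon\ne0$, a linear isomorphism turns (5) into
$$\mathcal Lf_i+\varepsilon\Pi\mathcal Q_i=0,\qquad\mathcal Q_i(\mathrm i\nu)=0\quad(\nu\in\Lambda). \tag{7}$$

At $\varepsilon=0$, the first equation says that $f_i$ has the form (6), with coefficients $y_{i\nu}$. Then $f_i(\mathrm i\nu)=\Delta_0'(\mathrm i\nu)y_{i\nu}$, and the second equation becomes
$$y_{i\nu}\Big(2\sum_jy_{j\nu}-2-y_{i\nu}\Big)=0 .$$
These equations decouple in $\nu$. Their solutions correspond to arbitrary sets of players $A_\nu$, $\nu\in\Lambda$, through
$$y_{i\nu}=\begin{cases}2c_\nu,&i\in A_\nu,\\0,&i\notin A_\nu,\end{cases}\qquad c_\nu=\frac1{2|A_\nu|-1}.$$

Each solution is nondegenerate. For $i\notin A_\nu$, the row of the Jacobian is a nonzero multiple of a coordinate vector. The block indexed by $A_\nu$ is $2c_\nu(2\cdot\mathbf 1\mathbf 1^\top-\mathrm{Id})$, which is invertible.

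By the implicit function theorem, each family $(A_\nu)$ continues to a unique nondegenerate solution of (7) for small $\varepsilon$. A bounded sequence with $\mathcal Lf_i\to0$ is precompact. Hence, for small $\varepsilon$, every equilibrium is one of these solutions.

It remains to decide which of them are stabilizing, and to find their codes. Outside small discs around the points $\pm\mathrm i\nu$, the function $\chi=\Delta_0+\varepsilon F$ has no zero in $\mathbb H$. Near $\mathrm i\nu$ it has the single zero
$$\mathrm i\nu+\varepsilon\Big(1-\sum_jy_{j\nu}\Big)+o(\varepsilon).$$
The bracket equals $-c_\nu<0$ if $A_\nu\ne\emptyset$, and $1$ otherwise. So the equilibria are exactly the solutions with all $A_\nu$ nonempty.

For these, the corresponding zero of $d_i$ is $\mathrm i\nu\pm c_\nu\varepsilon+o(\varepsilon)$, with the plus sign exactly when $i\in A_\nu$. Therefore, uniformly on the axis,
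$$S=(1+o(1))\prod_{|\nu|\in\Lambda}\frac{s-\mathrm i\nu-\varepsilon}{s-\mathrm i\nu+c_{|\nu|}\varepsilon},\qquad D_i=(1+o(1))\prod_{\nu:\ i\in A_{|\nu|}}\frac{s-\mathrm i\nu-c_{|\nu|}\varepsilon}{s-\mathrm i\nu+c_{|\nu|}\varepsilon}.$$
Each factor makes one monotone clockwise turn as $(\omega-\nu)/\varepsilon$ runs over $\mathbb R$. Any half turn at $\nu=0$ is absorbed by the normalization of $\alpha(0)$ and $\beta_i(0)$.

For $1\le\nu\le n$, the level $\alpha=2\pi\nu$ is thus met between $\nu$ and $\nu+1$, at a distance from both that is large compared with $\varepsilon$. At that point,
$$\beta_i=2\pi\,\#\{1\le l\le\nu:\ i\in A_l\}+o(1).$$
The code is therefore $(A_1,\dots,A_n)$.

So exactly $(2^N-1)^{|\Lambda|-n}$ equilibria have code $w$. This number is odd and each has index $\pm1$, so the total index is odd.

Distinct words give distinct equilibria, and hence $\mathcal N(h)\ge(2^N-1)^n$. Letting $\Omega_0\uparrow\omega_*$ completes the proof. ∎

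These equilibria differ in an observable way. The unstable zeros of $d_i$ are the modes that grow if the actuator of player $i$ fails. Record their frequencies in the measure
$$\lambda_i=\frac{2\pi}h\sum_{d_i(z)=0,\ \operatorname{Re}z>0}\delta_{\operatorname{Im}z}.$$
Density $1$ means one mode per frequency interval of length $2\pi/h$. Define
$$\mathcal P=\Big\{p\in[0,1]^N:\ \sum_ip_i\ge1\Big\}.$$
This polytope is the convex hull of the indicator vectors of the nonempty sets of players.

**Theorem 4.** *Let all $\sigma_i>0$ and let Assumption A hold.*

- *(a) Every sequence of equilibria with $h\to\infty$ has a subsequence along which each $\lambda_i$ converges vaguely on $(0,\omega_*)$ to $p_i(\omega)\,d\omega$, where $p(\omega)\in\mathcal P$ almost everywhere.*
- *(b) Conversely, let $p:(0,\omega_*)\to\mathcal P$ be measurable. One can choose an equilibrium for each large $h$ so that $\lambda_i\to p_i\,d\omega$ vaguely on $(0,\omega_*)$ for all $i$.*

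*Proof.* (a) Fix $\psi\ge0$ in $C_c^\infty(-\omega_*,\omega_*)$. By Proposition 2, the unstable zeros of $D_i$ have real part at most $K$. Also, $D_i$ and $G$ are uniformly bounded on $\mathbb H$, and are close to $1$ at a large real point $s_0$ that does not depend on $h$. Lemma A1 applied to $D_i$ gives
$$h\int\psi\,d\lambda_i=\int\psi\,d\beta_i+O(1). \tag{8}$$

Applied to $G$, the lemma gives $\int\psi\,d\arg G\le O(1)$. Since $\arg G=\arg\Gamma-\sum_i\beta_i+\alpha$, Proposition 4 yields
$$\sum_i\int\psi\,d\beta_i\ge h\int\psi\,d\omega-O(1). \tag{9}$$

Next take $F=e^{-sh}d_i^*/\chi$. It is bounded on $\mathbb H$ and has modulus at most $1$ on the axis, so $|F|\le1$ on $\mathbb H$. Its numerator is
$$-a_1+e^{-sh}\Big(-s-a_0+\sum_{j\ne i}\kappa_j\Big)+\sum_{j\ne i}\int_0^hg_j(t)e^{-s(h-t)}dt .$$
By Proposition 2(c), the last sum has modulus at most $K\|\eta\|/(s_0-NK)$ at $s_0$. Also $|\chi(s_0)|\le2|\Delta(s_0)|$. For $s_0$ large enough, $|F(s_0)|$ is thus bounded below as $h\to\infty$.

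On the axis, $\arg F=-h\omega+\beta_i-2\arg\chi$. Lemma A1 and Proposition 4 now give
$$\int\psi\,d\beta_i\le h\int\psi\,d\omega+O(1). \tag{10}$$
Relations (8)–(10) prove (a).

(b) Fix $\Omega_0<\Omega<\omega_*$. We first bound the variation of $\beta_i$. Let $B_i$ be the Blaschke product of the unstable zeros of $d_i$, with $B_i(\infty)=1$. Up to a constant, $\beta_i=V_1-V_2$, where
$$V_1=h\omega+\arg\chi-\arg B_i,\qquad V_2=h\omega+\arg(d_i/B_i).$$
Both functions are nondecreasing, by Lemma A2.

Lemma A1 applied to $D_i/B_i$, together with Proposition 4, gives $\int\psi\,dV_2=h\int\psi\,d\omega+O(1)$. Then (10) gives $\int\psi\,dV_1\le2h\int\psi\,d\omega+O(1)$. Hence, uniformly over equilibria and over intervals $I\subset[0,\Omega]$,
$$\operatorname{Var}_I\beta_i\le3h|I|+o(h). \tag{11}$$

By Proposition 4, all crossings of the level $2\pi\nu$ lie in an interval $I_\nu$ of length $o(1)$ around $2\pi\nu/h$, uniformly in $\nu\le n$. They alternate in direction, starting and ending upward. If $l_i$ changes by $q$ between two consecutive crossings, then $\beta_i$ changes by at least $\pi|q|$ in modulus. So $L_{i\nu}$ differs from the value of $l_i$ at the first crossing by at most $\pi^{-1}\operatorname{Var}_{I_\nu}\beta_i$. By (11),
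$$2\pi L_{i\nu}=\beta_i(2\pi\nu/h)+o(h)\qquad\text{uniformly in }\nu\le n. \tag{12}$$

Now cut $\{1,\dots,n\}$ into blocks of $\lfloor\sqrt h\rfloor$ consecutive indices, the last possibly shorter. The mean of $p$ over the frequency interval of a block lies in $\mathcal P$, so it is a convex combination of indicator vectors. Choose the letters of the block in these proportions, up to rounding.

Theorem 3 supplies an equilibrium with the resulting code. It satisfies
$$\frac{2\pi}hL_{i\nu}=\int_0^{2\pi\nu/h}p_i\,d\omega+O(h^{-1/2}).$$
By (11) and (12), $\beta_i(\omega)/h\to\int_0^\omega p_i$ uniformly on $[0,\Omega_0]$. By (8), $\lambda_i\to p_i\,d\omega$ on $(0,\Omega_0)$. A diagonal choice with $\Omega_0\uparrow\omega_*$ finishes the proof. ∎

## 5 Explicit strategies for two heaters

Let $N=2$ and $\sigma=\rho=0$, so that each player wants the plant stabilized at the least cost in its own energy. Suppose that $\Delta$ has $m\ge1$ unstable zeros $z$ and no imaginary zero. Put
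$$B(s)=\prod_z\frac{s-z}{s+\bar z},\qquad W=\{\omega\in\mathbb R:\ \operatorname{Re}B(\mathrm i\omega)<\tfrac12\},\qquad\zeta=e^{\mathrm i\pi/3}.$$
The set $W$ is symmetric about $0$ and consists of $m$ bounded intervals, called *bands*. There are $2^{\lceil m/2\rceil}$ ways to split it into two symmetric unions of bands, $W_1$ and $W_2$.

**Theorem 5.** *Under these hypotheses the following hold.*

*(a) Each splitting defines a different equilibrium through*
$$\Phi_i=\prod_{\text{bands }(a,b)\subset W_i}\frac{s-\mathrm ib}{s-\mathrm ia},\qquad T_i=\frac{1-\Phi_i}{\zeta-\bar\zeta\Phi_i},\qquad k_i=\frac{\Delta T_i}{1-T_1-T_2}.$$
*For the unit initial function, $J_i=|W_i|/\sqrt3$.*

*(b) For a fixed plant, every neighbourhood of such an equilibrium contains an equilibrium of each game with sufficiently small $\sigma_i,\rho_{ij}\ge0$.*

*(c) If $|a_1|>|a_0|$, there is $c>0$ such that every number in $[0,c]$ is a limit of the costs $J_2$ in (a), as $h\to\infty$ through delays with no imaginary zero.*

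*Proof.* (a) The Möbius map $\Phi(T)=(1-\zeta T)/(1-\bar\zeta T)$ sends the disc $|1-T|<1$ onto the lower half-plane. For $\operatorname{Re}s>0$, the number $-\arg\Phi_i(s)$ is the angle that $\mathrm iW_i$ subtends at $s$, so it lies in $[0,\pi)$. On the axis, $\Phi_i$ is real. Hence $D_i=1-T_i$ is a Blaschke product whose degree is the number of bands in $W_i$. It is real because $W_i$ is symmetric.

Put $S=1-T_1-T_2$ and $G=1-T_1T_2$. From $\zeta^2=\zeta-1$ we get $(1-\zeta T_1)(1-\zeta T_2)=G-\zeta(G-S)$, and likewise for $\bar\zeta$. Thus
$$\Phi(T_1)\,\Phi(T_2)=\Phi(1-S/G). \tag{13}$$
Comparing zeros, poles and values at infinity shows that $\Phi_1\Phi_2=\Phi(1-B)$. Therefore $S=BG$.

The rational function $S$ has degree at most $m$ and vanishes at the $m$ unstable zeros of $\Delta$. So it has no other zero, and no pole of $T_1$ or $T_2$ is lost in it. By (PW), $k_i\in X$. The function $\chi=\Delta/S$ has no zero in $\mathbb H$, and (2) holds because $|D_i|=1$ on the axis. So $k$ is an equilibrium, and it determines the splitting.

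Expanding $\Phi(T_i)=\Phi_i$ at infinity gives $\sqrt3\,\kappa_i=|W_i|$, a form of Boole's classical formula for the length of level sets. By Proposition 2(a), $J_i=\kappa_i$.

(b) We show that these are all the equilibria with $\deg D_1+\deg D_2=m$. For any such equilibrium, $G=\bar SD_1D_2$ on the axis by (3). So $G$ has winding number zero and no zero in $\mathbb H$. Hence $S/G=B$.

Taking arguments in (13) shows that the sets $\{\operatorname{Re}D_i<1/2\}$ partition $W$, up to finitely many points. Together they have $m$ components, so each component is a band. The equilibrium is therefore one of those in (a).

The degrees of the $D_i$ are locally constant along the deformation of Stage 2, which can be performed for any $m\ge1$. The equilibria in (a) move continuously and stay distinct. Each is thus isolated and keeps its index, which is $\pm1$ by Stage 3. Stability of the degree gives (b).

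(c) Here $\theta=0$. Take $W_2=\emptyset$, so that $S=B$ and $\kappa=2\sum\operatorname{Re}z\le K$. Fix a compact interval $I\subset(0,\omega_*)$ and a slightly larger one $I'$. By Proposition 4, $I$ contains $h|I|/2\pi+o(h)$ bands, each of length $o(1)$.

An unstable zero with $\operatorname{Im}z\in I'$ satisfies $|z-a_0|=|a_1|e^{-h\operatorname{Re}z}$. So $h\operatorname{Re}z$ lies between two positive constants. These zeros are at least $\pi/h$ apart, because $hz+\log(z-a_0)$ has derivative $h+O(1)$ and takes values in $\log a_1+2\pi\mathrm i\mathbb Z$ at them. Hence
$$\alpha'(\omega)=\sum_z\frac{2\operatorname{Re}z}{|\mathrm i\omega-z|^2}=O(h)\qquad\text{on }I,$$
the remaining zeros contributing $O(1)$.

Across a band, $\alpha$ increases by $4\pi/3$. The bands in $I$ therefore have total length bounded below. Assigning them and their mirror images to $W_2$ one pair at a time increases $J_2$ from $0$ past a fixed $c>0$, in steps of size $o(1)$. ∎

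**Example.** Take $\dot x=-x(t-h)+u_1+u_2$ and $J_i=\int_0^\infty(x^2/4+u_i^2)\,dt$, so that $\theta=\omega_*=1/2$. At $h=0$ there is exactly one equilibrium, by Theorem 2. For long delays there are at least $3^{h/4\pi-o(h)}$, by Theorem 3.

**Remark.** The control weights of the prototype in [1] give $\rho_{12}\approx0.064$ and $\rho_{21}\approx0.157$, which Assumption A allows. Its identified plant has $|a_1|<|a_0|$ and is not covered. The results here concern a delayed term strong enough to destabilize the open loop for long delays. No upper bound on $\mathcal N(h)$ is claimed, and Theorem 4 says nothing about frequencies above $\omega_*$.

## Appendix: Two phase estimates

**Lemma A1.** *Fix $\psi\in C_c^\infty(\mathbb R)$, $K>0$, $s_0\ge K+2$ and $A\ge1$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,K]$ and to $0$ on $[K+1,\infty)$. Let $F$ be holomorphic near $\mathbb H$, with $|F|\le A$ on $\mathbb H$, $|F(s_0)|\ge1/A$, and $F\ne0$ on $\mathrm i\operatorname{supp}\psi$. Then*
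$$\Big|\int\psi\,d\arg F(\mathrm i\omega)+2\pi\sum_z\vartheta(\operatorname{Re}z)\,\psi(\operatorname{Im}z)\Big|\le C,$$
*where the sum runs over the unstable zeros of $F$, and $C$ does not depend on $F$.*

*Proof.* Put $\Psi(x+\mathrm iy)=\vartheta(x)\psi(y)$. By Green's formula and the Cauchy–Riemann equations, the expression inside the absolute value equals $\iint_{x>0}\log|F|\,\nabla^2\Psi$.

For $0<x\le K+1$, the Poisson inequality for bounded analytic functions [17] gives
$$\frac1\pi\int\frac{s_0-x}{(s_0-x)^2+y^2}\,\log\frac A{|F(x+\mathrm iy)|}\,dy\le\log\frac A{|F(s_0)|}\le2\log A .$$
The integrand is nonnegative, and the kernel is bounded below on the support of $\Psi$. So $\log|F|$ is bounded in $L^1$ there, independently of $F$. ∎

**Lemma A2.** *Let $f$ be real and entire, with no unstable zero. Suppose that $f(s)/s\to1$ and $e^{-sh}f(-s)=O(|s|)$ as $s\to\infty$ in $\mathbb H$. Then $h\omega+2\arg f(\mathrm i\omega)$ is nondecreasing on every interval free of zeros.*

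*Proof.* Put $\Theta=e^{-sh}f^*/f$. Imaginary zeros cancel, so $\Theta$ is holomorphic and bounded on $\mathbb H$, with modulus $1$ on the axis. By the Phragmén–Lindelöf principle, $|\Theta|\le1$ on $\mathbb H$. By the Cauchy–Riemann equations, its argument $-h\omega-2\arg f$ is nonincreasing along the axis. ∎
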